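# HOW THE CONVERGENCE TIME OF THE RANDOM WALK METROPOLIS ALGORITHM DEPENDS ON THE NUMBER OF JUMPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider the Metropolis algorithm on a compact abelian group with symmetric, translation invariant jumps. Suppose that the law of the sum of $s$ jumps dominates half the uniform distribution, and that the limiting density varies by a factor of at most $1+\epsilon\le 2$. Holden's method bounds the convergence time in the relative supremum norm by an exponential in $s$. It is shown that the worst case has the exact order $s\,(1+\log s/\log(2/\epsilon))$, with absolute constants. This order is attained by Gaussian jumps on suitable flat tori, and by suitable smooth jumps on the circle. For general symmetric generation functions the exponential cannot be removed.

*Key words and phrases.* Metropolis algorithm, relative supremum norm, Doeblin condition, sensitivity of mixing times, homogenization.

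**1. Introduction.** Holden (1996) proved geometric convergence of the Metropolis–Hastings algorithm in the relative supremum norm when any two states can be joined by $s$ sufficiently probable jumps. His rate is a product with one factor for each jump. Suppose that a symmetric generation function, run without rejections, dominates half the uniform distribution after $s$ jumps. Suppose also that the limiting density varies by a factor of at most $K$. Each jump is accepted with probability at least $1/K$, so the product argument gives a convergence time of order at most $sK^{s+1}$. Kim & Rao (2026) have recently also shown that a multi-step minorization survives a Metropolis correction of bounded oscillation.

This paper determines how far the dependence on $s$ can be improved for random walks on compact abelian groups. Holden illustrates his rate with short uniform jumps and with changes of one coordinate. Apart from boundary effects, both belong to this class. We show that order $Ks\log(2Ks)$ iterations always suffice. For $K=1+\epsilon\le2$, the worst convergence time has the exact order
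$$s\Big(1+\frac{\log s}{\log(2/\epsilon)}\Big).$$
The upper bounds need no smoothness and do not involve the dimension. The lower bound uses the ordinary Gaussian algorithm, on a torus whose dimension grows with $s$, with a smooth but rapidly oscillating density. It then transfers to the circle and to cyclic groups. All bounds hold in total variation as well.

Bounded changes of the density preserve spectral gaps and entropy inequalities up to constants; see Holley & Stroock (1987) and, for the gap of the Metropolis algorithm, Plecháč & Simpson (2019). The resulting time bounds depend on the initial density or on the size of the state space. Worst-case convergence times are not preserved, as Ding & Peres (2013) and Hermon & Peres (2018) showed with graphs built from trees. Ding & Peres also observed that hypercubes and discrete tori of fixed dimension are robust. Hermon & Kozma (2024) found sensitive Cayley graphs of symmetric groups $G$, with a loss of order $\log\log\log|G|$. We know of no earlier sensitive example on an abelian group, and of no earlier bound for this class which is polynomial in $K$ and $s$ alone.

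**2. The random walk Metropolis algorithm.** Let $\Omega$ be a compact metrizable abelian group with Haar probability measure $\lambda$. Let $\mu$ be a symmetric probability measure on $\Omega$, let $f$ be a probability density, and put $\pi=f\lambda$. The assumptions are
$$\mu^{*s}\ge\tfrac12\lambda, \tag{1}$$
$$\sup f\le K\inf f. \tag{2}$$

ALGORITHM. Draw $X_0$ from a density $p^0$. For $i=1,2,\dots$:

1. Draw a jump $Z_i$ from $\mu$ and an independent uniform $U_i\in(0,1)$.
2. Put $X_i=X_{i-1}+Z_i$ if $U_i\le f(X_{i-1}+Z_i)/f(X_{i-1})$. Otherwise put $X_i=X_{i-1}$.

Let $P$ be the transition operator and $h(x,y)=\min\{f(x),f(y)\}$. Then
$$f(x)\,(Pr-r)(x)=\int h(x,x+z)\big(r(x+z)-r(x)\big)\,\mu(dz). \tag{3}$$
By reversibility, the density $p^n$ of $X_n$ satisfies $p^n/f=P^n(p^0/f)$. This is Holden's lemma.

The *convergence time* $T$ is the least $n$ such that
$$\|p^n/f-1\|_\infty\le\tfrac12\,\|p^0/f-1\|_\infty$$
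for every bounded $p^0$. Let $T_{TV}$ be the least $n$ such that $|P^n(x,B)-\pi(B)|\le1/4$ for all $x$ and $B$. Clearly $T\le T_{TV}$. We bound $T_{TV}$ from above and $T$ from below. The letters $c,C$ denote positive absolute constants which may change between occurrences. The constants in $O(\cdot)$ are also absolute.

Three standard facts will be used.

(F1) If $P^n(x,B)\ge\gamma>0$ for all $x$ and all $B$ with $\pi(B)\ge1/2$, then $T_{TV}\le n\lceil2/\gamma\rceil$. Indeed, using $B$ or its complement gives $\sup_{x,y,B}|P^n(x,B)-P^n(y,B)|\le1-\gamma$, and this supremum is submultiplicative in $n$.

(F2) Let $W$ be the sum of $s$ independent jumps and $V$ an independent uniform variable. The jumps are said to *regenerate* if $V\le\frac12(d\lambda/d\mu^{*s})(W)$. By (1) this event has probability $1/2$, and conditionally on it $W$ has law $\lambda$. This is the splitting of Nummelin (1978).

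(F3) For $k\ge1$, a binomial variable with mean at least $8k$ is less than $k$ with probability at most $1/6$. This follows from Chebyshev's inequality.

**3. Two estimates for the probability density.** A *relative density* is a bounded function $r\ge0$ with $\pi(r)=1$. Its *height* is $\ell(r)=\log\sup r$. The first lemma shows that a fixed part of the distribution soon has moderate height, even when the algorithm starts at a point.

LEMMA 1. *Assume (1) and (2), and let $n_0=\lceil8Ks\rceil$. For every $x$ there is a relative density $r$ with*
$$P^{n_0}(x,\cdot)\ge\tfrac13\,r\pi,\qquad \ell(r)\le8Ks.$$

PROOF. Call step $i$ forced if $U_i\le1/K$. A forced jump is accepted in every state. Let $E$ be the event that at least $s$ of the first $n_0$ steps are forced and that the first $s$ forced jumps regenerate. By (F2) and (F3), $\Pr(E)\ge5/12$.

Condition on $E$ and on all the $U_i$. We have $X_{n_0}=x+\sum_{i\in I}Z_i$ for some set $I\subseteq\{1,\dots,n_0\}$ containing the first $s$ forced steps. For each *fixed* such $I$, this sum has law $\lambda$. A union bound over $I$ gives
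$$\Pr(X_{n_0}\in B\mid E)\le2^{n_0}\lambda(B)\le K2^{n_0}\pi(B).$$
Take $r\pi$ to be this conditional law. Then $\ell(r)\le\log K+n_0\log2\le8Ks$. □

Write $\mathrm{Ent}_\nu(r)=\nu(r\log r)-\nu(r)\log\nu(r)$. The next lemma combines the monotonicity of entropy increments of a random walk (Kaimanovich & Vershik 1983) with the Holley–Stroock argument. Related entropy contractions are proved by Caputo, Münch & Salez (2024).

LEMMA 2. *Assume (1) and (2). For bounded $r\ge0$,*
$$\mathrm{Ent}_\pi(Pr)\le\Big(1-\frac1{2Ks}\Big)\mathrm{Ent}_\pi(r).$$
*Moreover, $\pi((Pg)^2)\le(1-1/(2Ks))\,\pi(g^2)$ for bounded $g$ with $\pi(g)=0$.*

PROOF. By approximation, assume $\inf r>0$. The function $\Phi(a,b)=a\log(a/b)-a+b$ is nonnegative and jointly convex. For every probability measure $\nu$,
$$\mathrm{Ent}_\nu(r)=\min_{b>0}\nu\big(\Phi(r,b)\big), \tag{4}$$
with the minimum at $b=\nu(r)$. Put
$$D(r)=\mathrm{Ent}_\lambda(r)-\mathrm{Ent}_\lambda(\mu*r)=\iint\Phi\big(r(x+z),(\mu*r)(x)\big)\,\mu(dz)\lambda(dx).$$
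The functional $D$ is convex and, since $\Omega$ is abelian, translation invariant. Hence $D(\mu*r)\le D(r)$. Summing over $s$ convolutions, and then using (1) and the convexity of entropy, gives
$$sD(r)\ge\mathrm{Ent}_\lambda(r)-\mathrm{Ent}_\lambda(\mu^{*s}*r)\ge\tfrac12\mathrm{Ent}_\lambda(r).$$
Since $h\ge\inf f$, formula (4) gives
$$\mathrm{Ent}_\pi(r)-\mathrm{Ent}_\pi(Pr)=\iint\Phi\big(r(y),Pr(x)\big)P(x,dy)\pi(dx)\ge(\inf f)\,D(r).$$
It also gives $\mathrm{Ent}_\pi(r)\le(\sup f)\,\mathrm{Ent}_\lambda(r)$. This proves the first claim. For the second, take $r=1+\delta g$ and let $\delta\to0$. □

**4. Convergence for bounded limiting density.** The two lemmas replace the exponential in $s$ by an almost linear function.

PROPOSITION. *Under (1) and (2), $T\le T_{TV}\le CKs\log(2Ks)$.*

PROOF. The function $r$ of Lemma 1 has $\mathrm{Ent}_\pi(r)\le8Ks$. For $k=\lceil2Ks\log(64Ks)\rceil$, Lemma 2 gives $\mathrm{Ent}_\pi(P^kr)\le1/8$. By Pinsker's inequality, $(P^kr)\pi$ is within $1/4$ of $\pi$ in total variation. Thus $P^{n_0+k}(x,B)\ge1/12$ whenever $\pi(B)\ge1/2$, and (F1) applies. □

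EXAMPLE 1. In Example 8 of Holden (1996), a random coordinate of a point in $(0,1)^n$ is redrawn uniformly, and the time bound obtained there is exponential in $n$. Regard the cube as a torus. By coupon collecting, (1) holds with $s=\lceil n\log 2n\rceil$. Hence $T\le CKn\log(2n)\log(2Kn)$ for every density satisfying (2).

**5. Nearly uniform limiting density.** Let $T^*(s,\epsilon)$ be the supremum of $T$ over all $\Omega,\mu,f$ satisfying (1) and (2) with $K=1+\epsilon$.

THEOREM. *For all integers $s\ge1$ and all $0<\epsilon\le1$,*
$$c\,s\Big(1+\frac{\log s}{\log(2/\epsilon)}\Big)\le T^*(s,\epsilon)\le C\,s\Big(1+\frac{\log s}{\log(2/\epsilon)}\Big).$$
*The same bounds hold with $T_{TV}$ in place of $T$. The lower bound is attained on a flat torus with isotropic Gaussian jumps and a smooth density.*

Thus the logarithm in the proposition is necessary for every fixed $K>1$. A bound of order $s$ for the whole class requires $\epsilon$ to decay like a power of $s$, and any power is enough.

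The upper bound is proved in this section and the lower bound in the next. Lemma 2 reduces the entropy by a constant factor in $O(s)$ iterations. The following lemma gains a factor $\epsilon$, for a fixed part of the mass. Put $t=160s$ and
$$G=\frac1{1+t}\sum_{n\ge0}\Big(\frac t{1+t}\Big)^nP^n.$$
This operator runs the algorithm for an independent geometric time with mean $t$.

LEMMA 3. *Assume (1) and (2) with $K=1+\epsilon$ and $\epsilon\le1/120$. For every relative density $r_0$ there are relative densities $r',r''$ with*
$$Gr_0=\tfrac15r'+\tfrac45r'',\qquad \ell(r')\le\epsilon\,\ell(r_0)+10,\qquad \ell(r'')\le\ell(r_0)+1.$$

The proof replaces the algorithm by a steered random walk with the same net flow. The cost of the steering is bounded by entropy dissipation, in the spirit of Otto & Villani (2000).

PROOF. Rescale $f$ so that $1\le f\le1+\epsilon$. Then $\pi=f\lambda/\bar f$, where $\bar f=\lambda(f)$. Put $\ell=\ell(r_0)$ and $r=Gr_0$. We have $r\le e^\ell$. Also $\inf r>0$, since $P^s(x,\cdot)\ge K^{-s}\lambda/2$. Write $y=x+z$. The identity $r-r_0=t(Pr-r)$ and (3) give
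$$f(x)\big(r(x)-r_0(x)\big)=t\int h(x,y)\big(r(y)-r(x)\big)\,\mu(dz). \tag{5}$$
Define
$$\omega(x,z)=\big(1-r(y)/r(x)\big)_+,\qquad \beta(x,z)=\big(h(x,y)-1\big)\,\omega(x,z),$$
so that $0\le\beta\le\epsilon\omega$.

Multiply (5) by $-\log r(x)$ and integrate with respect to $\lambda$. The left side becomes $\bar f\,\pi((r_0-r)\log r)\le\bar f\ell$. By symmetry, the right side becomes
$$t\iint h(x,y)\big(r(x)-r(y)\big)_+\log\frac{r(x)}{r(y)}\,\mu(dz)\lambda(dx).$$
Since $h\ge1$ and $\log(1/a)\ge1-a$, we obtain
$$t\iint r(x)\,\omega(x,z)^2\,\mu(dz)\lambda(dx)\le\bar f\ell. \tag{6}$$

*The steered walk.* In step $i$, a chain $Y$ draws $Z_i$ from $\mu$ and tosses a fair coin. On heads the jump is called free and is made. On tails it is made with probability $\frac12+\frac32\beta(Y_{i-1},Z_i)$. Let $\tilde P$ be the kernel of $Y$. Its total acceptance probability is $\frac34(1+\beta)$. The definition of $\beta$ gives
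$$r(y)\big(1+\beta(y,-z)\big)-r(x)\big(1+\beta(x,z)\big)=h(x,y)\big(r(y)-r(x)\big).$$
For the measure $\rho=r\lambda$, equation (5) therefore reads
$$(1+\epsilon)\rho-\tfrac{4t}3(\rho\tilde P-\rho)=\big[fr_0+(1+\epsilon-f)r\big]\lambda.$$
The right side is a positive measure. Let $\nu_0$ be its normalization, and put $\nu=\rho/\lambda(r)$ and $t'=4t/(3+3\epsilon)\ge t$. Then $\nu-t'(\nu\tilde P-\nu)=\nu_0$. Solving by a geometric series shows that $\nu$ is the law of $Y_\tau$, where $Y_0$ has law $\nu_0$ and $\tau\ge0$ is an independent geometric time with mean $t'$.

*Removing the steering.* Let $\mathbb P$ be the joint law of $Y_0$, $\tau$, the variable $V$ of (F2), and the jumps, coins and decisions up to time $\tau$. Let $\mathbb Q$ be the corresponding law with $\beta=0$. The relative entropy of a Bernoulli$(\frac12+a)$ variable with respect to a fair one is at most $4a^2$. The chain rule, (6) and $\lambda(r)\ge\bar f/(1+\epsilon)$ give
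$$H(\mathbb P\mid\mathbb Q)\le9\,\mathbb E\sum_{i=1}^{\tau}\beta(Y_{i-1},Z_i)^2=9t'\iint\beta^2\,d\mu\,d\nu\le12\epsilon^2\ell.$$

Let $E$ be the event that $\tau\ge16s$, that at least $s$ of the first $16s$ jumps are free, and that the first $s$ free jumps regenerate. It does not involve the decisions. Under both laws its probability is at least $\frac9{10}\cdot\frac56\cdot\frac12>0.35$. Under $\mathbb Q$ the decisions are independent of the jumps, so $Y_\tau$ has law $\lambda$ conditionally on $E$.

Let $A=\{\log r>120\epsilon^2\ell+8\}$. Since $\lambda(r)\le2$, Markov's inequality gives $\log(1/\lambda(A))\ge120\epsilon^2\ell+7$. Every event $E'$ satisfies
$$\mathbb P(E')\log\big(1/\mathbb Q(E')\big)\le H(\mathbb P\mid\mathbb Q)+\log2.$$
For $E'=E\cap\{Y_\tau\in A\}$ this gives $\mathbb P(E')\le0.1$. Hence $\nu(A^c)\ge1/4$, and
$$\pi(r1_{A^c})\ge\frac{\nu(A^c)}{1+\epsilon}\ge\frac15.$$
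Take $r'=r1_{A^c}/\pi(r1_{A^c})$ and $r''=(5r-r')/4\ge0$. Then $\ell(r')\le120\epsilon^2\ell+8+\log5$ and $r''\le\frac54e^\ell$, as required. □

PROOF OF THE UPPER BOUND. For $\epsilon>1/120$ the proposition applies, so let $\epsilon\le1/120$. Fix $x$, and let $r_0$ be given by Lemma 1. Then $\ell(r_0)\le16s$.

Define random relative densities $r_j$ by splitting $Gr_{j-1}$ as in Lemma 3. Independently each time, choose the first part with probability $1/5$, called a success, and otherwise the second part. Then $G^jr_0=\mathbb Er_j$. If $S_j$ is the number of successes,
$$\ell(r_j)\le16s\,\epsilon^{S_j}+W_j,$$
where $W_0=0$, and $W_j$ equals $\epsilon W_{j-1}+10$ after a success and $W_{j-1}+1$ otherwise. Since $\mathbb EW_j\le0.81\,\mathbb EW_{j-1}+2.8$, we have $\mathbb EW_j\le15$ for all $j$.

Let $k=\lceil\log(16s)/\log(1/\epsilon)\rceil$ and $J=40k$. By (F3) and Markov's inequality, $S_J\ge k$ and $W_J\le60$ hold together with probability at least $1/2$. Thus $G^Jr_0\ge\frac12r^*$ for a relative density $r^*\le e^{61}$.

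Suppose that $\pi(A^c)\le e^{-61}/2$. Then $(P^{n_0}G^J)(x,A)\ge1/12$. This kernel is a mixture of powers $P^n$ with mean exponent $n_0+Jt$. Put $N=24(n_0+Jt)$. The powers above $N$ have total weight at most $1/24$, so
$$P^n(x,A)\ge1/24\quad\text{for some }n\le N. \tag{7}$$

We pass to a fixed time as in Basu, Hermon & Peres (2017). The maximal inequality of Starr (1966) states that $\|\sup_{n\ge0}|P^{2n}g|\|_2\le2\|g\|_2$ in $L^2(\pi)$ for a reversible kernel. Applied to $g$ and $Pg$, it gives $\|\sup_n|P^ng|\|_2^2\le8\|g\|_2^2$.

Given $B$ with $\pi(B)\ge1/2$, let
$$g=P^{n_1}1_B-\pi(B),\qquad A=\{\sup_n|P^ng|\le1/4\}.$$
By Lemma 2, $\pi(A^c)\le128e^{-n_1/(4s)}$. This is at most $e^{-61}/2$ when $n_1=Cs$. With $n$ from (7),
$$P^{N+n_1}(x,B)\ge\int_AP^n(x,dy)\,P^{N-n+n_1}(y,B)\ge\frac1{96}.$$
By (F1), $T_{TV}\le C(N+n_1)\le Csk$. □

**6. A slowly converging algorithm.** The state space will be a product of $m$ tori of rapidly increasing dimension. A Gaussian random walk spreads over all of them simultaneously. The density is chosen so that the spreading in each torus holds back the next smaller one. The tori are then filled one after another, which takes $m$ times as long. Many scales of equal duration also underlie the examples of Kozma (2007) and Hermon & Kozma (2024). Here the scales are linked by a rapidly oscillating density, which is analysed with the correctors of homogenization theory (Bensoussan, Lions & Papanicolaou 1978).

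LEMMA 4. *There is an absolute constant $t_0\ge1$ and, for every $N$, a lattice $\Lambda_N\subset\mathbb R^N$ with the following properties. Its nonzero vectors have length at least $5\sqrt N$. For $t\ge t_0$, the normal law with covariance $tI$, reduced modulo $\Lambda_N$, has density at least $1-10^{-N}$ with respect to Haar probability measure.*

PROOF. By the Conway–Thompson theorem (Milnor & Husemoller 1973, Chapter II, Theorem 9.5), $\mathbb R^N$ contains a self-dual lattice whose nonzero vectors have length at least $c\sqrt N$. Scale it by an absolute constant to obtain $\Lambda_N$. The nonzero vectors of the dual lattice $\Lambda_N^*$ still have length at least $c\sqrt N$, with a smaller $c$. By comparing volumes, at most $(2k+3)^N$ of them are shorter than $(k+1)c\sqrt N$. The Fourier series of the density therefore differs from 1 by at most
$$\sum_{y\in\Lambda_N^*\setminus\{0\}}e^{-2\pi^2t|y|^2}\le\sum_{k\ge1}\big((2k+3)e^{-2\pi^2c^2k^2t}\big)^N.$$
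This is at most $10^{-N}$ once $t$ exceeds an absolute constant. □

*The state space.* Let $m\ge1$ and $L=\lceil C_0\epsilon^{-4}\rceil$, where $C_0$ is a large absolute constant. Put $\eta=L^{-1/2}$, $N_j=L^{m+j}$ and
$$\Omega=\mathbb R/\mathbb Z\times\prod_{j=1}^m\mathbb R^{N_j}/\Lambda_{N_j}.$$
The dimension $d$ of $\Omega$ is at most $L^{2m+1}$, and $m/\sqrt{N_1}\le1/L$. A jump is $\sigma\xi$, where $\xi$ is standard normal in $\mathbb R^d$ and $\sigma^2=t_0/s$. By Lemma 4, the sum of $s$ or more jumps has density at least $3/4$. Hence (1) holds.

For $x=(x_0,x_1,\dots,x_m)$, let $v_j=\mathrm{dist}(x_j,\Lambda_{N_j})^2/N_j$. Where $v_j<6$ the nearest lattice point is unique, so $v_j$ is smooth and
$$|\nabla v_j|^2=4v_j/N_j,\qquad \|\nabla^2v_j\|=2/N_j,\qquad \Delta v_j=2. \tag{8}$$
Here $\|\cdot\|$ is the operator norm.

*The density.* Fix a smooth nonincreasing function $\zeta$ which equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. Put
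$$\Psi(v)=\int_v^\infty\zeta(y-1)\,dy,\qquad \Theta(v)=\eta+(1-\eta)\zeta(v).$$
Thus $\Psi'=-1$ on $[0,4]$ and $\Psi=0$ on $[5,\infty)$. With the convention $\Theta(v_{m+1})=\eta$, define
$$u=-\sum_{j=1}^mN_j\,\Theta(v_{j+1})\Psi(v_j),\qquad w=x_0+u,\qquad f=g(Mw),$$
where $g(y)=1+\frac\epsilon3\cos2\pi y$ and the integer $M$ is chosen below. The function $u$ is constant in $v_j$ for $v_j\ge5$, so $f$ is smooth. Integration over $x_0$ shows that $f$ is a density. Since $(3+\epsilon)/(3-\epsilon)\le1+\epsilon$, it satisfies (2) with $K=1+\epsilon$.

Finally, let $\phi_j=\Psi(0)-\Psi(v_j)$. This function is smooth on $\Omega$, is nondecreasing in $v_j$, and equals $v_j$ for $v_j\le4$.

LEMMA 5. *There are an absolute constant $C_1$, a choice of $M$, and smooth functions $F_j$ with $|F_j-\phi_j|\le1/100$, such that the following hold whenever $\sigma\le d^{-C_1}$:*

*(i) $\mathbb E_x(F_j(X_1)-F_j(x))^2\le C\sigma^2/N_j$ everywhere;*

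*(ii) $PF_j-F_j\le2\sigma^2$ where $v_j\le3$;*

*(iii) for $j<m$, $PF_j-F_j\le0$ where $1\le v_j\le3$ and $v_{j+1}\le3$.*

PROOF. *Step 1: the function $u$.* Put
$$a_j=\frac1{N_j}\frac{\partial u}{\partial v_j}=\Theta(v_{j+1})|\Psi'(v_j)|+\frac1L|\Theta'(v_j)|\Psi(v_{j-1}),\qquad S=\sum_jN_ja_j.$$
The second term of $a_j$ is absent for $j=1$. It is at most $\eta$ when $C_0$ is large. Thus $0\le a_j\le2$, and $a_j=0$ for $v_j\ge5$.

If $a_j>2\eta$, then $\Theta(v_{j+1})>\eta$. This forces $j<m$ and $v_{j+1}<4$, and hence $a_{j+1}\ge\eta$. Consequently,
$$a_j>2\eta\quad\text{implies}\quad N_j=\eta^2N_{j+1}\le\eta N_{j+1}a_{j+1}. \tag{9}$$
Split the following sum according to whether $a_j\le2\eta$. By (8) and (9),
$$|\nabla u|^2=4\sum_jN_ja_j^2v_j\le20\,(2\eta S+4\eta S)=120\,\eta S. \tag{10}$$

The second derivatives of $u$ with respect to $v_j,v_k$ vanish for $|j-k|>1$ and are $O(\min\{N_j,N_k\})$ otherwise. Different $v_j$ depend on orthogonal blocks of coordinates. Hence (8) also gives
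$$\|\nabla^2u\|\le C,\qquad \Delta u=2S+O(m). \tag{11}$$

Fix $j$, write $\phi=\phi_j$, and put
$$\Gamma=|\nabla w|^2=1+|\nabla u|^2,\qquad b=\frac{\nabla u\cdot\nabla\phi}\Gamma,\qquad \tilde b=\frac{b\,\Delta u}\Gamma.$$
The Cauchy–Schwarz inequality and differentiation of $b$ give
$$|b|\,|\nabla w|\le|\nabla\phi|\le\frac C{\sqrt{N_j}},\qquad
|\nabla u\cdot\nabla b|\le3\|\nabla^2u\|\,|\nabla\phi|+\|\nabla^2\phi\|\le\frac C{\sqrt{N_j}}. \tag{12}$$
By the chain rule and $\Gamma\ge1$, all partial derivatives of $u,\phi,b,\tilde b$ of order at most three are bounded by $d^C$.

*Step 2: the correctors.* The mean of $g$ is 1. Its harmonic mean is $1-\kappa=\sqrt{1-\epsilon^2/9}$, so $\kappa\ge\epsilon^2/18$. There are 1-periodic functions $\chi,\psi$, vanishing at 0, with
$$g\chi'=1-\kappa-g,\qquad (g\psi')'=(1-\kappa)(g-1).$$
For $\chi$ this follows from the definition of $\kappa$. For $\psi$ the right side has mean zero, and the constant of integration can be chosen so that $\psi'$ has mean zero. Both functions and their first three derivatives are $O(1)$. Define
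$$F=F_j=\phi+M^{-1}\chi(Mw)\,b+M^{-2}\psi(Mw)\,\tilde b.$$
With $g,\chi,\psi$ evaluated at $Mw$, differentiation gives
$$\begin{aligned}
\nabla\cdot(f\nabla F)={}&M\big(g'+(g\chi')'\big)b\Gamma+g\Delta\phi+\big(g\chi'+(g\psi')'\big)b\,\Delta u\\
&+\big(g\chi'+(g\chi)'\big)\nabla u\cdot\nabla b+O(d^C/M).
\end{aligned}$$
The first term vanishes, and $g\chi'+(g\psi')'=-\kappa g$. Also
$$F=\phi+O(d^C/M),\qquad\nabla F=\nabla\phi+\chi'b\,\nabla w+O(d^C/M).$$
Take $M$ to be a fixed power of $d$, so large that these remainders are at most $1/d$. Then $|F-\phi|\le1/100$, and $|\nabla F|\le C/\sqrt{N_j}$ by (12). For the operator $\mathcal LF=\nabla\cdot(f\nabla F)/(2f)$, formulas (11) and (12) give
$$\mathcal LF=\tfrac12\Delta\phi-\kappa bS+O(1/L). \tag{13}$$

Where $v_j\le3$ we have $\Delta\phi=2$ and $b=4a_jv_j/\Gamma\ge0$. Hence $\mathcal LF\le3/2$ there.

In the region of (iii), moreover, $a_j\ge1$ and $v_j\ge1$. Then (9) gives $1\le\eta S$, and (10) gives $\Gamma\le121\eta S$. Therefore, for large $C_0$,
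$$\kappa bS\ge\frac{\epsilon^2}{18}\cdot\frac{4\sqrt L}{121}\ge2.$$
Hence $\mathcal LF\le-1/2$ in this region.

*Step 3: the Metropolis step.* The derivatives of $F$ and $\log f$ up to order three are bounded by $d^C$. The acceptance probability of the jump $\sigma\xi$ is therefore
$$1+\sigma\min\{0,\xi\cdot\nabla\log f\}+O(\sigma^2|\xi|^2d^C).$$
By symmetry, $\mathbb E[\xi\min\{0,\xi\cdot p\}]=p/2$ for every vector $p$. Taylor expansion of $F$ now gives
$$PF-F=\sigma^2\mathcal LF+O(\sigma^3d^C),$$
$$\mathbb E_x\big(F(X_1)-F(x)\big)^2\le2\sigma^2|\nabla F(x)|^2+O(\sigma^4d^C).$$
For large $C_1$, these estimates prove (i)–(iii). □

PROOF OF THE LOWER BOUND. Suppose first that $s\ge t_0L^{6C_1}$. Let $m\ge1$ be the largest integer with $t_0L^{2C_1(2m+1)}\le s$. Then $\sigma\le d^{-C_1}$ and
$$m\ge c\Big(1+\frac{\log s}{\log(2/\epsilon)}\Big).$$
Let $n^*$ be the largest integer less than $m/(2\sigma^2)$. Start the algorithm at any point of the open set $\Omega_0=\{\max_jv_j<1\}$, and consider the martingales
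$$F_j(X_n)-F_j(X_0)-\sum_{i<n}(PF_j-F_j)(X_i),\qquad j=1,\dots,m.$$
By (i) and Doob's inequality, they all stay in $[-1/20,1/20]$ up to time $n^*$, except with probability at most $\sum_jCm/N_j\le0.1$. We work on the event that they do.

Let $\tau_j$ be the first time at which $v_j>3$, and put $\tau_{m+1}=0$. Suppose that $\tau_j\le n^*$. Let $k$ be the last time before $\tau_j$ at which $v_j\le1$. Then
$$2\le\phi_j(X_{\tau_j})-\phi_j(X_k)\le0.12+\sum_{i=k}^{\tau_j-1}(PF_j-F_j)(X_i).$$
By (iii), the terms with $k<i<\tau_{j+1}$ are nonpositive. At most $1+(\tau_j-\tau_{j+1})_+$ terms remain, and by (ii) each is at most $2\sigma^2$. It follows that
$$\tau_j-\tau_{j+1}\ge\frac1{2\sigma^2}.$$
In particular, $\tau_{j+1}\le n^*$. If $\tau_1\le n^*$, induction would give $\tau_1\ge m/(2\sigma^2)>n^*$, a contradiction. Thus $\tau_1>n^*$.

The ball of radius $\sqrt{6N_1}$ embeds in $\mathbb R^{N_1}/\Lambda_{N_1}$, so $\pi(v_1\le4)\le2(2/3)^{N_1/2}$. The continuous function $R=\zeta(v_1)$ takes values in $[0,1]$, and we have shown that
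$$\pi(R)\le0.1,\qquad P^nR\ge0.9\ \text{ on }\Omega_0\ \text{ for all }n\le n^*. \tag{14}$$
For $p^0=f\,(1+R-\pi(R))$, the relative error is at most 1 initially and at least $0.8$ up to time $n^*$. Hence
$$T\ge\frac m{2\sigma^2}=\frac{ms}{2t_0}.$$

If $s<t_0L^{6C_1}$, then $\log s\le C\log(2/\epsilon)$, and only $T\ge cs$ is required. Take $\Omega=\mathbb R/\mathbb Z$, $f=1$ and Gaussian jumps of variance $t_0/s$. The function $\cos2\pi x$ is an eigenfunction with eigenvalue $e^{-2\pi^2t_0/s}$, which gives this bound. □

**7. Further examples.** The first example shows that the worst case already occurs in one dimension, if the jumps need not be Gaussian.

EXAMPLE 2. Identify the torus of Section 6 with $(\mathbb R/\mathbb Z)^d$, and let $q$ be the density of its jumps. For $y\in\mathbb R/\mathbb Z$, define the homomorphism
$$\iota_k(y)=(ky,k^2y,\dots,k^dy).$$
A nonzero polynomial has finitely many roots. Hence every nontrivial character integrates to zero along $\iota_k$ for large $k$, and the image of Lebesgue measure converges weakly to $\lambda$.

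On the circle, use a jump density $q_k\propto q\circ\iota_k$ and a limiting density $f_k\propto f\circ\iota_k$. Both are smooth and positive, $q_k$ is symmetric, and (2) is preserved. Let $P_k$ be the Metropolis operator. Weak convergence is uniform over bounded equicontinuous families of integrands. Therefore, for fixed $s$ and $n$,
$$q_k^{*s}-q^{*s}\circ\iota_k\to0,\qquad P_k^n(R\circ\iota_k)-(P^nR)\circ\iota_k\to0$$
uniformly, and $\int(R\circ\iota_k)f_k\to\pi(R)$. Since $q^{*s}\ge3/4$, condition (1) holds for large $k$. The inequalities (14) hold up to an arbitrarily small error on the neighbourhood $\iota_k^{-1}(\Omega_0)$ of 0. Thus the lower bound of the theorem is attained on the circle.

The same argument, applied to the inclusion of a large finite subgroup in the circle, shows that it is attained on finite cyclic groups.

The next example shows that the factors $K$ and $\log s$ in the proposition are needed simultaneously.

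EXAMPLE 3. Let $K\ge4$, and take the construction of Section 6 with $\epsilon=1$ and $s\ge C$. On $\Omega\times\mathbb Z_2$, let a jump be $(\sigma\xi,1)$ with probability $1-1/s$, and zero otherwise. Among $2s$ jumps, the number of nonzero ones has either parity with probability at least $0.49$. It is less than $s$ with probability at most $2/s$. Hence (1) holds with $2s$ in place of $s$.

Let the density be proportional to $Kf(x)/2$ at $(x,0)$ and to $f(x)$ at $(x,1)$. Then (2) holds, and every jump from layer 1 is accepted. Omit the zero jumps and record only the times spent in layer 0. The recorded chain has an operator $P'$ with
$$\begin{aligned}
P'F(x)-F(x)&=\frac2K\,\mathbb E\Big[\frac{f(x+\sigma\xi)}{f(x)}\big(F(x+\sigma\xi+\sigma\xi')-F(x)\big)\Big]\\
&=\frac{4\sigma^2}K\big(\mathcal LF(x)+O(\sigma d^C)\big),
\end{aligned}$$
where $F=F_j$ and $\xi'$ is an independent copy of $\xi$. The increments of $F_j$ have second moment at most $C\sigma^2/(KN_j)$. After enlarging $C_0$ and $C_1$, statements (i)–(iii) and the martingale argument thus apply with $4\sigma^2/K$ in place of $\sigma^2$.

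Started in $\Omega_0\times\{0\}$, the algorithm therefore avoids $A=\{v_1>3\}\times\{0\}$ at all times less than $Km/(8\sigma^2)$, with probability at least $0.9$. The limiting probability of $A$ is at least $0.6$. An initial relative error proportional to the centred indicator of $A^c$ shows that $T\ge cKs\log s$.

The last example shows that Holden's exponential dependence on $s$ is real for general symmetric generation functions. It adapts the biased trees of Ding & Peres (2013) and Hermon & Kozma (2024).

EXAMPLE 4. Let $0<\epsilon\le1$, $n\ge C\epsilon^{-2}$ and $J=\lfloor e^{\epsilon^2n/288}/10\rfloor$. Grow a rooted tree in which every inner vertex has $D$ children, half black and half white. The root is white. Divide the positive depths into blocks of length $2n$. A vertex at the end of a block is a leaf in either of two cases:

- the block is number $J$;
- fewer than $(\frac12+\frac\epsilon{24})n$ of the $n$ vertices of even depth on its path through the block are black.

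Each edge is proposed with probability $1/(D+1)$ in both directions. With the remaining probability, the root proposes itself and a leaf proposes a uniform leaf. This generation function $q$ is symmetric. Let $D$ be very large compared with $nJ$. Then almost all vertices are leaves, and steps towards the root are negligible during $O(nJ)$ iterations.

Without rejections, the chain reaches a leaf or completes a fresh block within $4n$ steps. By Hoeffding's inequality, a fresh block ends in a leaf except with probability at most $e^{-\epsilon^2n/288}$. After $k=4n+1$ steps, the law is therefore within $1/8$ of uniform from every start. Symmetry and the Cauchy–Schwarz inequality give
$$q^{2k}(x,y)\ge\frac1{|\Omega|}\Big(\sum_z\min\{q^k(x,z),q^k(y,z)\}\Big)^2\ge\frac9{16|\Omega|}.$$
This is the analogue of (1) with $s=8n+2$.

Now let $f$ be proportional to $1+\epsilon$ on black vertices and to 1 on white ones. An accepted child is black with probability $1/2$ after a white vertex, and with probability at least $\frac12+\frac\epsilon6$ after a black one. Each vertex of even depth is thus black with conditional probability at least $\frac12+\frac\epsilon{12}$, given the earlier ones of even depth. So each block before the last ends in a leaf with probability at most $e^{-\epsilon^2n/288}$. From the root, the algorithm avoids the leaves for $J$ iterations with probability at least $0.8$. Hence $T\ge J\ge e^{c\epsilon^2s}$.

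**8. Closing remarks.** For a fixed ratio $K>1$, the dependence on the number of jumps is now determined in two classes. For symmetric generation functions the worst convergence time is $e^{\Theta(s)}$, in agreement with the product argument. For random walks on compact abelian groups it is $\Theta(s\log s)$. By Lemma 2 the inverse spectral gap in the second class is $O(s)$, so the extra logarithm cannot be detected from the gap.

The upper bounds use only that $h$ is symmetric and that $\inf f\le h(x,y)\le\min\{f(x),f(y)\}$. They therefore hold for every acceptance probability $h(x,y)/f(x)$ of this form.

For $K\ge4$ and large $s$, the proposition and Example 3 place the worst case between $cKs\log s$ and $CKs\log(Ks)$. These bounds have the same order when $K$ is at most a fixed power of $s$. Whether $\log K$ is needed for larger $K$ is not settled here.
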